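# Is Approximate Bayesian Computation Conservative?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive bandwidth widens the posterior of approximate Bayesian computation, which suggests that the method errs on the side of caution. When there are more summary statistics than parameters, however, the bandwidth also moves the posterior by a random amount. We compare these two effects in large samples. For every symmetric log-concave kernel, equal-tailed credible intervals have at least their nominal coverage, and they keep it after a linear regression adjustment with arbitrary coefficients. For every symmetric unimodal kernel, the expected posterior variance dominates the sampling variance of the posterior mean. Highest posterior density regions are not conservative. With uniform kernels, the worst-case coverage of a 95% interval lies between 90% and 90.5%, and the coverage of a joint region can decay exponentially in the number of parameters.

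**Keywords:** Approximate Bayesian computation; Frequentist coverage; Highest posterior density; Log-concavity; Regression adjustment.

## 1. Introduction

Approximate Bayesian computation is used for models that can be simulated but whose likelihood cannot be evaluated (Pritchard et al., 1999; Beaumont et al., 2002). The data are reduced to a summary $s_{\rm obs}\in\mathbb R^d$. A parameter $\theta\in\mathbb R^p$ is drawn from the prior, a summary $s$ is simulated from its law $P_{n,\theta}$, and the pair is kept with a probability set by a kernel $K$ and a bandwidth $\varepsilon_n$. The retained pairs have distribution
$$
\Pi_\varepsilon(d\theta,ds\mid s_{\rm obs})\propto \pi(\theta)\,K\{\varepsilon_n^{-1}(s-s_{\rm obs})\}\,P_{n,\theta}(ds)\,d\theta ,
$$
which we call the posterior. Regression adjustment replaces $\theta$ by
$$
\theta^*=\theta-\beta(s-s_{\rm obs})
$$
for a $p\times d$ matrix $\beta$. The unadjusted method is the case $\beta=0$.

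Suppose that the summaries obey a central limit theorem with rate $a_n$, and let $c_\varepsilon=\lim a_n\varepsilon_n$. Frazier et al. (2018) find that unadjusted credible regions have nominal coverage in the limit if $c_\varepsilon=0$, and coverage one if $c_\varepsilon=\infty$. For $0<c_\varepsilon<\infty$ they remark that coverage is not nominal, without bounding it. This intermediate regime is the one in which the unadjusted method controls both statistical and Monte Carlo error (Li & Fearnhead, 2018a). Li & Fearnhead (2018b) derive the limiting posterior there and describe it as overstating uncertainty, because it is wider than the true posterior given the summary. They also show that adjustment with sufficiently accurate least-squares coefficients removes the excess.

A wider posterior need not cover the true parameter more often. The posterior is exact for a model in which kernel noise has been added to the summary (Wilkinson, 2013), but the observed summary contains no such noise. If $d=p$, the noise only spreads the limiting posterior about the correct centre, and the inequality of Anderson (1955) applies. If $d>p$, it also displaces the centre, whose sampling variance can exceed the efficient variance by an arbitrary factor, and it makes the shape of the posterior random and skewed. For a Gaussian kernel the two effects can be compared in closed form (Fearnhead, 2017). We know of no such comparison for other kernels, including the uniform kernel of the basic rejection sampler. Undercoverage has been seen in simulations (Delaunoy, 2026), where Monte Carlo and density estimation errors are also present.

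This paper asks whether the posterior is conservative, and whether a wrong choice of $\beta$ can stop it being so. The answer depends on what is reported. Equal-tailed intervals and variances are conservative, whatever the value of $\beta$. Highest posterior density regions can undercover, even in a correctly specified normal model with sufficient summaries and no Monte Carlo error.

## 2. Notation and Set-up

The data are generated at $\theta_0$, and $p$ and $d$ are fixed as $n\to\infty$. The bandwidth is non-random. We write $\phi$ for the standard normal density in any dimension, $\phi_A$ for the $N(0,A)$ density and $\Phi$ for the standard normal distribution function. The letter $C$ denotes a positive constant that may change between appearances.

**Condition 1.** The prior density $\pi$ is continuous and positive at $\theta_0$ and has a finite second moment.

**Condition 2.** The kernel $K:\mathbb R^d\to[0,1]$ is even and is continuous at the origin, with $K(0)=1$. Every set $\{v:K(v)>\tau\}$ is convex, and $K(v)=O(\|v\|^{-d-3})$ as $\|v\|\to\infty$.

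**Condition 3.** There are a sequence $a_n\to\infty$ and a function $s(\theta)$ such that, with $W_n(\theta)=a_n\{S-s(\theta)\}$ and $S\sim P_{n,\theta}$:

(i) $W_n(\theta_n)\to N(0,A)$ in distribution whenever $\theta_n\to\theta_0$, where $A$ is positive definite;

(ii) $\sup_{n,\theta}E\|W_n(\theta)\|^{p+3}<\infty$;

(iii) $s(\theta)=s(\theta_0)+D(\theta-\theta_0)+O(\|\theta-\theta_0\|^2)$ near $\theta_0$, where $D$ has rank $p$;

(iv) $\inf_{\|\theta-\theta_0\|>\delta}\|s(\theta)-s(\theta_0)\|>0$ for every $\delta>0$.

These conditions are modelled on those of Li & Fearnhead (2018b) and Frazier et al. (2018). Condition 2 allows decreasing functions of any norm, not only of a quadratic one. Some results also require $K$ to be log-concave. This holds for the uniform, triangular, Epanechnikov and Gaussian kernels, with any norm. Condition 3 does not require the summary to have a density.

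## 3. Coverage of Approximate Bayesian Computation

### 3.1. The Limiting Posterior

We first put the known limit in a convenient form. Let $b_n=(a_n\varepsilon_n)^{-1}$ and
$$
Z_n=a_n\{s_{\rm obs}-s(\theta_0)\},\qquad t=\varepsilon_n^{-1}(\theta-\theta_0),\qquad u=Z_n-a_n\{s-s(\theta)\}.
$$
Thus $u$ is the difference between the noise in the observed summary and the noise in the simulated one. If $\varepsilon_n\to0$ and $b_n\to b\in[0,\infty)$, then by Lemma 1 in the Appendix the posterior of $\xi=(t,u)$ converges in distribution to $\Pi_Z$, where $Z\sim N(0,A)$ and
$$
\Pi_z(dt,du)\propto\phi_A(z-u)\,K(Dt-bu)\,dt\,du. \tag{1}
$$
We denote the marginal density of $t$ under $\Pi_z$ by $\psi_z$. After centring and scaling, it is the limit in Proposition 1(ii)–(iii) of Li & Fearnhead (2018b).

Formula (1) is the posterior for a normal observation $z$ with mean $u$, under the improper prior $K(Dt-bu)$. The actual observation $Z$ has mean zero. The kernel therefore acts as a symmetric prior that is always centred at the truth. Our positive results all rest on this.

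### 3.2. Equal-Tailed Intervals

For $\lambda\in\mathbb R^p\setminus\{0\}$ define
$$
F_n(\lambda,\beta)=\Pi_\varepsilon(\lambda^T\theta^*\le\lambda^T\theta_0\mid s_{\rm obs}).
$$
A posterior $\alpha$-quantile of $\lambda^T\theta^*$ can exceed the true value only if $F_n(\lambda,\beta)\le\alpha$. Upper quantiles are handled by changing the sign of $\lambda$.

**Theorem 1.** *Assume Conditions 1–3. Suppose that $\liminf a_n\varepsilon_n>0$ and $\varepsilon_n=o(a_n^{-1/2})$, and let $0<\alpha<1/2$. If $K$ is log-concave, then*
$$
\limsup_{n\to\infty}\ \sup_{\lambda\ne0,\ \beta\in\mathbb R^{p\times d}}{\rm pr}\{F_n(\lambda,\beta)\le\alpha\}\le\alpha .
$$
*Without log-concavity, the same holds with $2\alpha^{1/2}$ on the right-hand side.*

With a log-concave kernel, therefore, every equal-tailed interval for $\lambda^T\theta$ has at least its nominal coverage asymptotically, and each tail is controlled separately. The lower bound on the bandwidth excludes only the regime in which the acceptance rate vanishes (Li & Fearnhead, 2018b, Theorem 2).

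The supremum over $\beta$ is unrestricted. By conditioning, the theorem also covers any random matrix that is independent of the data, such as one fitted to simulations from the whole prior. Li & Fearnhead (2018b, Theorem 1) need the coefficients to be within $o_p(b_n)$ of their least-squares values in order to recover the true posterior. Theorem 1 shows that a poor non-random choice costs efficiency but not validity.

The bound $\alpha$ is attained at their limiting coefficient $\beta=(D^TA^{-1}D)^{-1}D^TA^{-1}$. The upper bound on the bandwidth is also sharp, because of the error of order $\varepsilon_n^2$ left by a linear adjustment (Lawless et al., 2023). To see this, take $p=d=1$, $s(\theta)=\theta+\theta^2$ on $|\theta|<1/4$, $\theta_0=0$, $A=\beta=1$ and $\varepsilon_n=a_n^{-1/2}$. Then $a_n\theta^*=u-t^2$, and by Lemma 1
$$
F_n(-1,1)\to\int\Phi(Z-t^2)K(t)\,dt\Big/\int K(t)\,dt
$$
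in distribution. The limit is a continuous increasing function of $Z$ that lies strictly below $\Phi(Z)$, so it is less than $\alpha$ with probability greater than $\alpha$.

Theorem 1 is related to a result of Casella & Berger (1987). For a single positive normal observation and a unimodal prior symmetric about zero, they show that the posterior probability of a negative mean is at least the $p$-value. Here the posterior probability is a nonlinear function of a $d$-dimensional observation, and we bound its distribution by Gaussian isoperimetry.

### 3.3. Variances and Likelihood Ratios

The next result gives exact inequalities without log-concavity. Write $\pi_\varepsilon(\theta\mid s_{\rm obs})$ for the posterior density of $\theta$, and $\theta^*_\varepsilon$ and $V_\varepsilon^*$ for the posterior mean and variance matrix of $\theta^*$.

**Theorem 2.** *Assume Conditions 1–3 and $c_\varepsilon\in(0,\infty)$.*

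*(i) For any fixed $\beta$, the pair $\{a_n(\theta^*_\varepsilon-\theta_0),\,a_n^2V^*_\varepsilon\}$ converges in distribution to a pair $(m,V)$. The matrices $E(V)$ and $E(mm^T)$ are finite, and $E(V)-E(mm^T)$ is positive semidefinite.*

*(ii) For every $t\in\mathbb R^p$, $E\{\psi_Z(t)/\psi_Z(0)\}\le1$. Consequently, for any bounded probability density $\omega$ on $\mathbb R^p$ and any $0<\alpha<1$, the region*
$$
R_n=\Big\{\theta:\ \pi_\varepsilon(\theta\mid s_{\rm obs})\ge\alpha\int\pi_\varepsilon(\theta+\varepsilon_nx\mid s_{\rm obs})\,\omega(x)\,dx\Big\}
$$
*satisfies $\liminf{\rm pr}(\theta_0\in R_n)\ge1-\alpha$.*

Propositions 1 and 2 of Li & Fearnhead (2018b) show that the bandwidth inflates the posterior variance and can inflate the sampling variance of the posterior mean. Part (i) says that the first inflation is on average at least as large as the second. The average is needed because $V$ is in general random when $d>p$.

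Part (ii) says that likelihood ratios against the truth have mean at most one, as they would if the approximate likelihood were the true one. The region $R_n$ is then the mixture construction of Robbins (1970).

The proof writes the normal law of $Z$ as a mixture of even log-concave laws, one for each level set of the kernel. The negative log-density of every component has Hessian at least the posterior variance of $u$, which is the bound that the Brascamp–Lieb inequality requires.

### 3.4. Highest Posterior Density Regions

Now take $\beta=0$. The highest posterior density region of level $1-\alpha$ is $\{\theta:\pi_\varepsilon(\theta\mid s_{\rm obs})\ge\zeta\}$, where $\zeta$ is the largest number for which this set has posterior probability at least $1-\alpha$. Let $Q_n$ be the probability that it contains $\theta_0$.

**Theorem 3.** *Let $0<\alpha<1/2$.*

*(i) Assume Conditions 1–3 and $c_\varepsilon\in(0,\infty)$. If $p=1$ and $K$ is log-concave, then $\liminf Q_n\ge1-2\alpha$.*

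*Each of the following occurs in a normal model with sufficient summaries that satisfies Conditions 1–3 with $c_\varepsilon=1$.*

*(ii) The dimensions are $p=1$ and $d=2$, $K$ is the indicator of a square, and $\limsup Q_n<(1-\alpha)/(1+\alpha)$.*

*(iii) The dimensions are $p=1$ and $d=2$, $K$ is the indicator of a disc, and $\limsup Q_n<1-1.7\alpha$, provided that $\alpha$ is small enough.*

*(iv) The dimension $p$ is arbitrary, $d=2p$, $K$ is the indicator of a cube, and $\limsup Q_n\le\rho^p/\alpha$ for an absolute constant $\rho<1$.*

Parts (i) and (ii) locate the worst coverage of an interval to within $2\alpha^2$. For $\alpha=0.05$ it lies between $0.900$ and $0.905$. Part (iii) shows that undercoverage also occurs with Euclidean distance, and so within the setting of Li & Fearnhead (2018b). The kernel in (ii) and (iv) accepts a simulation when every summary is within its tolerance, as in Pritchard et al. (1999). By (iv), no positive lower bound on joint coverage holds in all dimensions.

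None of this can be seen with a Gaussian kernel. In that case $\psi_z$ is normal, with a fixed variance and a mean that is linear in $z$. Theorem 2(i) then makes $m^TV^{-1}m$ stochastically no larger than a $\chi^2_p$ variable, so the limiting regions are conservative.

## 4. Example

One model gives Theorem 3(ii)–(iv). Observe $n$ independent copies of
$$
(\theta+Y+\sigma X,\ Y),
$$
where $X$ and $Y$ are independent standard normal variables and $\sigma\in(0,1]$ is known. The second coordinate measures most of the noise in the first. Use a standard normal prior, the sample mean as summary, $a_n=\varepsilon_n^{-1}=n^{1/2}$, and
$$
K(v)=K_0(v_1/\sigma,\ v_2/c).
$$
Here $c>0$, and $K_0$ is the indicator of $[-1,1]^2$ or of the unit disc. Rescaling the two summaries turns $K$ into $K_0$.

Write $z=(y+\sigma x,y)$, so that $x$ and $y$ are independent standard normal variables when $z=Z$. Substituting $u_1=u_2+\sigma(x-x')$ and $e=(t-u_1)/\sigma$ in (1) gives
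$$
t=u_2+\sigma(x-x'+e),\qquad (u_2,e,x')\ \text{having density}\ \propto\phi(u_2-y)\,K_0(e,u_2/c)\,\phi(x'). \tag{2}
$$
As $\sigma\to0$, the density of $t$ tends to
$$
q_y(t)\propto\phi(t-y)\,k(t/c), \tag{3}
$$
where $k$ is the indicator of $[-1,1]$ for the square and $k(r)=(1-r^2)_+^{1/2}$ for the disc. On this scale the true posterior has standard deviation $\sigma$, so the approximation is arbitrarily wider than the truth.

For the square, (3) is a $N(y,1)$ density truncated to $[-c,c]$, and the true parameter is at $t=0$. Without truncation, both kinds of interval would be exact. When $y>0$, truncation removes mass mainly from the right tail. This moves the lower quantiles to the left, towards the truth, which helps the equal-tailed interval. But for $y$ near $c/2$ the points removed have lower density than the truth. Their removal lowers the rank of the truth by density, and can push it out of the highest posterior density interval.

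In the same model a posterior draw has, on average, a higher log-density than the truth. With $p$ independent copies of the model this difference grows like $p$, while its fluctuations grow like $p^{1/2}$. The joint region then almost never covers, although every marginal equal-tailed interval remains valid.

## 5. Discussion

When the bandwidth is not negligible, our results support reporting posterior quantiles. For joint statements one can combine equal-tailed intervals by Bonferroni's inequality, use the region in Theorem 2(ii), or use a Gaussian kernel. These guarantees assume a correct model; see Frazier et al. (2020) for the effects of misspecification.

We have not settled two cases. For kernels that are not log-concave, we do not know whether $2\alpha^{1/2}$ in Theorem 1 can be replaced by $\alpha$. Also, a bandwidth chosen as a quantile of the distances to $s_{\rm obs}$ can depend on $Z$ in the limit when $d>p$, and our proofs do not cover that dependence.

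## Appendix

### Preliminaries

Replacing $s$, $K$ and $\beta$ by $A^{-1/2}s$, $K(A^{1/2}\cdot)$ and $\beta A^{1/2}$, we assume that $A=I_d$, except in the model of Section 4. Moments under $\Pi_z$ carry the subscript $z$. We use four published results.

(P) If non-negative measurable functions satisfy $f_0\{(x+y)/2\}\ge\{f_1(x)f_2(y)\}^{1/2}$ for all $x,y$, then $\int f_0\ge(\int f_1\int f_2)^{1/2}$. Marginals of log-concave functions are log-concave (Prékopa, 1973).

(BL) Let $e^{-U}$ be a probability density on $\mathbb R^d$, where $U\in C^2$ has positive definite Hessian. If $f\in C^1$ has finite variance under this density, then ${\rm var}(f)\le E\{\nabla f^T(\nabla^2U)^{-1}\nabla f\}$ (Brascamp & Lieb, 1976).

(C) A real random variable whose density is $\phi$ times a log-concave function has the law of $T(X)$, where $X\sim N(0,1)$ and $T$ is non-decreasing and 1-Lipschitz (Caffarelli, 2000).

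(I) If $Z\sim N(0,I_d)$ and ${\rm pr}(Z\in B)\ge1/2$, then ${\rm pr}\{{\rm dist}(Z,B)<r\}\ge\Phi(r)$ for $r>0$ (Borell, 1975).

### Proof of the Result in Section 3.1

Let $v=\varepsilon_n^{-1}(s-s_{\rm obs})$. Then
$$
v=Dt-b_n\{u-r_n(t)\},\qquad r_n(t)=a_n\{s(\theta_0+\varepsilon_nt)-s(\theta_0)-\varepsilon_nDt\}, \tag{4}
$$
and $r_n(t)=O(a_n\varepsilon_n^2)$ uniformly on compact sets.

**Lemma 1.** *Assume Conditions 1–3, $\varepsilon_n\to0$ and $b_n\to b<\infty$. Let $Z_n$ take non-random values $z_n\to z$. Then the posterior law of $(t,u,v)$ converges weakly to the law of $(t,u,Dt-bu)$ under $\Pi_z$, and the first two moments of $(t,v)$ converge. If $b>0$, the posterior density of $t$ converges to $\psi_z$ at every point and in $L^1$.*

*Proof.* Every discontinuity of $K$ lies on the boundary of $\{K>\tau\}$ for some rational $\tau\in(0,1)$. These sets are convex neighbourhoods of the origin, so each ray from the origin contains at most countably many discontinuities. The discontinuities are therefore Lebesgue-null both in $\mathbb R^d$ and in the range of $D$.

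For bounded continuous $f$, the posterior mean of $f(t,u,v)$ is proportional to
$$
\int\pi(\theta_0+\varepsilon_nt)\,E\{f(t,u,v)K(v)\}\,dt, \tag{5}
$$
where $E$ averages over the summary simulated at $\theta=\theta_0+\varepsilon_nt$. For fixed $t$, Condition 3(i) and (4) show that $(u,v)$ converges in distribution to $(U,Dt-bU)$ with $U\sim N(z,I_d)$. The integrand therefore converges to
$$
\pi(\theta_0)\,E\{f(t,U,Dt-bU)K(Dt-bU)\}.
$$
This holds for every $t$ if $b>0$, and for almost every $t$ if $b=0$. It also holds for $f=\|t\|^2+\|v\|^2$, because $\|v\|^2K(v)$ is bounded.

Put $\Delta=\|s(\theta)-s(\theta_0)\|/\varepsilon_n$. Either $\|v\|\ge\Delta/2$ or $b_n\|u\|\ge\Delta/2$. Conditions 2 and 3(ii) and Markov's inequality then give
$$
E\{K(v)\}\le C(1+\Delta)^{-p-3},\qquad E\{\|v\|^2K(v)\}\le C(1+\Delta)^{-p-1}.
$$
Suppose that $|f|\le1+\|t\|^2+\|v\|^2$. For $\theta$ in a small ball about $\theta_0$, the prior is bounded and $\Delta\ge\|t\|/C$, so the integrand in (5) is dominated by $C(1+\|t\|)^{-p-1}$. Outside this ball $\Delta\ge(C\varepsilon_n)^{-1}$, and by Condition 1 the contribution to (5) is $O(\varepsilon_n)$.

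Dominated convergence now gives the limit of (5), which is positive for $f=1$. This proves weak convergence and convergence of the mean of $\|t\|^2+\|v\|^2$. The other moments follow by uniform integrability. The last claim follows from the pointwise limit with $f=1$ and Scheffé's lemma. ∎

We use Lemma 1 with the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11): if $G_n(z_n)\to G(z)$ whenever $z_n\to z$, then $G_n(Z_n)\to G(Z)$ in distribution.

### Proofs of the Results in Sections 3.2 and 3.3

Define
$$
M(z)=\iint\exp(z^Tu-\|u\|^2/2)\,K(Dt-bu)\,dt\,du .
$$
Centring $t$ at the minimizer of $\|Dt-bu\|$ and using Condition 2 gives
$$
\int(1+\|t\|^2)K(Dt-bu)\,dt\le C(1+\|u\|^2). \tag{6}
$$
Thus $\Pi_z$ is an exponential family, defined for all $z\in\mathbb R^d$, with natural statistic $u$ and normalizing constant $M(z)$. For any $f$ of at most linear growth,
$$
\nabla E_z\{f(\xi)\}={\rm cov}_z\{u,f(\xi)\},\qquad \nabla^2\log M(z)={\rm var}_z(u)=\Sigma(z), \tag{7}
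$$
and $\Sigma(z)$ is positive definite. Since $K$ is even, $\Pi_{-z}$ is the image of $\Pi_z$ under $\xi\mapsto-\xi$.

**Lemma 2.** *There are smooth, positive, even, log-concave functions $h_\tau$, $0<\tau<1$, such that $\nu_\tau=h_\tau/M$ satisfies*
$$
\phi=\int_0^1\nu_\tau\,d\tau,\qquad \nu_\tau\le\phi/\tau,\qquad -\nabla^2\log\nu_\tau\succeq\Sigma .
$$

*Proof.* Take
$$
h_\tau(z)=\iint\phi(z-u)\,1\{K(Dt-bu)>\tau\}\,dt\,du .
$$
This function is smooth, positive and even, and it is log-concave by (P). Since $K=\int_0^11\{K>\tau\}\,d\tau$ and $1\{K>\tau\}\le K/\tau$, we have $\int_0^1h_\tau\,d\tau=\phi M$ and $h_\tau\le\phi M/\tau$. The Hessian bound follows from (7). ∎

**Lemma 3.** *Let $g\in\mathbb R^{p+d}\setminus\{0\}$, $F(z)=\Pi_z(g^T\xi\le0)$ and $0<\alpha<1/2$. Then ${\rm pr}\{F(Z)\le\alpha\}\le2\alpha^{1/2}$. If $K$ is log-concave, then ${\rm pr}\{F(Z)\le\alpha\}\le\alpha$.*

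*Proof.* Hyperplanes are null under $\Pi_z$, so $F(-z)=1-F(z)$. The measures $\Pi_z$ are equivalent and $F(0)=1/2$, so $0<F<1$.

Let $B=\{F\le\alpha\}$, and take $z\in B$ and $z'\in-B$. Applying the Cauchy–Schwarz inequality on each side of the hyperplane gives
$$
\frac{M\{(z+z')/2\}}{\{M(z)M(z')\}^{1/2}}=\int(d\Pi_z\,d\Pi_{z'})^{1/2}
\le\{F(z)F(z')\}^{1/2}+[\{1-F(z)\}\{1-F(z')\}]^{1/2}\le2\alpha^{1/2}.
$$
As $h_\tau$ is log-concave, it follows that
$$
\{\nu_\tau(z)\nu_\tau(z')\}^{1/2}\le2\alpha^{1/2}\,\nu_\tau\{(z+z')/2\}.
$$
By (P) and evenness, $\int_B\nu_\tau\le2\alpha^{1/2}\int\nu_\tau$. Integrating over $\tau$ proves the first bound.

Now let $K$ be log-concave. Fix $z$ and a unit vector $e\in\mathbb R^d$. By (P), the density of $e^Tu$ under $\Pi_z$ is $\phi$ times a log-concave function, so $e^Tu$ has the law of $T(X)$ as in (C). Put $x_0=-\Phi^{-1}\{F(z)\}$. Among events of probability $F(z)$, the upper tail of $e^Tu$ has the largest covariance with $e^Tu$. Hence, by (7),
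$$
e^T\nabla F(z)\le{\rm cov}\{T(X),1(X>x_0)\}\le{\rm cov}\{X,1(X>x_0)\}=\phi(x_0).
$$
The second inequality holds because $X-T(X)$ and $1(X>x_0)$ are both non-decreasing in $X$. Thus $\Phi^{-1}\circ F$ is 1-Lipschitz. Gradient bounds of this type go back to Bakry & Ledoux (1996), and Gopi et al. (2022) give a version for strongly log-concave measures.

The function $\Phi^{-1}\circ F$ is also odd, so it is non-negative on a set of normal probability at least $1/2$. It exceeds $-r$ at every point within distance less than $r$ of that set. By (I), ${\rm pr}[\Phi^{-1}\{F(Z)\}\le-r]\le\Phi(-r)$. Take $r=-\Phi^{-1}(\alpha)$. ∎

*Proof of Theorem 1.* Take any sequences $\lambda_n\ne0$ and $\beta_n$. It suffices to show that every subsequence has a further subsequence along which the bound holds. By (4),
$$
\varepsilon_n^{-1}\lambda_n^T(\theta^*-\theta_0)=\lambda_n^T(I_p-\beta_nD)\,t+b_n\lambda_n^T\beta_n\{u-r_n(t)\}.
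$$
The two coefficient vectors cannot both vanish, because $\lambda_n\ne0$. Let $g_n\in\mathbb R^{p+d}$ be their concatenation, scaled to unit length; the scaling does not affect $F_n$. Pass to a subsequence along which $b_n\to b<\infty$ and $g_n\to g$.

Since $a_n\varepsilon_n^2\to0$, we have $r_n\to0$ uniformly on compact sets. Also $\Pi_z(g^T\xi=0)=0$. Lemma 1 therefore gives $F_n(\lambda_n,\beta_n)\to F(Z)$ in distribution. By the portmanteau theorem,
$$
\limsup{\rm pr}\{F_n(\lambda_n,\beta_n)\le\alpha\}\le{\rm pr}\{F(Z)\le\alpha\},
$$
and Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* (i) We have $a_n(\theta^*-\theta_0)=b_n^{-1}(t-\beta v)$. By Lemma 1 the stated convergence holds, with $m$ and $V$ the mean and variance under $\Pi_Z$ of $b^{-1}\{t-\beta(Dt-bu)\}$. This is a linear function of $\xi$.

The function $u\mapsto\int K(Dt-bu)\,dt$ is bounded away from zero near the origin, so $M(z)\ge C^{-1}e^{\|z\|/C}$. With (6) this gives
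$$
E(E_Z\|\xi\|^2)\le C\int(1+\|z\|^2)M(z)^{-1}\,dz<\infty,
$$
which proves finiteness.

It remains to show that $E\{f(Z)^2\}\le E\{{\rm var}_Z(g^T\xi)\}$ for every $g$, where $f(z)=E_z(g^T\xi)$. By (7), $\nabla f^T\Sigma^{-1}\nabla f$ is the variance under $\Pi_z$ of the linear regression of $g^T\xi$ on $u$. It is therefore at most ${\rm var}_z(g^T\xi)$. The function $f$ is odd and square-integrable against the even function $\nu_\tau$, so $\int f\nu_\tau=0$. By (BL) and Lemma 2,
$$
\int f^2\nu_\tau\,dz\le\int\nabla f^T\Sigma^{-1}\nabla f\ \nu_\tau\,dz\le\int{\rm var}_z(g^T\xi)\,\nu_\tau\,dz .
$$
Integrating over $\tau$ gives the claim.

(ii) Let $L(z)=\int\phi(z-w)K(bw)\,dw$, so that $\psi_z(t)\propto L(z-Dt/b)$. The ratio $L/\phi$ is the Laplace transform of an even measure, so $\phi/L$ is even and log-concave. As in Lemma 2, $L=\int_0^1L_\tau\,d\tau$ with each $L_\tau$ even and log-concave. By (P), the function
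$$
x\mapsto\int L_\tau(z-x)\,\frac{\phi(z)}{L(z)}\,dz
$$
is even and log-concave, and hence is largest at $x=0$. Integrating over $\tau$ gives $E\{L(Z-x)/L(Z)\}\le1$ for all $x$, which is the first claim.

Let $\psi_n$ be the posterior density of $t$. If $\theta_0\notin R_n$, then $\int\psi_n\omega/\psi_n(0)>1/\alpha$. By Lemma 1 this ratio converges in distribution to $\int\psi_Z\omega/\psi_Z(0)$, whose mean is at most one. The portmanteau theorem and Markov's inequality finish the proof. ∎

### Proof of the Result in Section 3.4

For a density $\psi$, define
$$
H(\psi)=\int\psi(t)\,1\{\psi(t)\le\psi(0)\}\,dt .
$$
Scheffé's lemma and dominated convergence give the following continuity property.

(H) If densities $\psi_j$ converge to a density $\psi$ almost everywhere and at the origin, and $\{t:\psi(t)=\psi(0)\}$ is null, then $H(\psi_j)\to H(\psi)$.

*Proof of Theorem 3.* If the region contains $\theta_0$, then $H(\psi_n)\ge\alpha$. If it does not, then $H(\psi_n)\le\alpha$. The density $\psi_z(t)\propto L(z-Dt/b)$ is real-analytic and non-constant, so its level sets are null. By Lemma 1 and (H), $H(\psi_n)\to H(\psi_Z)$ in distribution. Hence
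$$
\limsup Q_n\le{\rm pr}\{H(\psi_Z)\ge\alpha\},\qquad \limsup(1-Q_n)\le{\rm pr}\{H(\psi_Z)\le\alpha\}. \tag{8}
$$

(i) By (P), $\psi_z$ is log-concave. The set $\{\psi_z>\psi_z(0)\}$ is thus an interval that excludes zero, and so
$$
H(\psi_z)\ge\min\{\Pi_z(t\le0),\ \Pi_z(t\ge0)\}.
$$
Apply (8), and then Lemma 3 to each tail.

For the other parts we use the model of Section 4, and write $\psi^\sigma$ for the density of $t$ in (2). Let $\chi$ be the joint density of $(u_2,e)$. It is bounded, has compact support and does not depend on $\sigma$. Then
$$
\psi^\sigma(t)=\iint\chi\{t-\sigma(x-x'+e),\,e\}\,\phi(x')\,de\,dx'.
$$
By bounded convergence, $\psi^\sigma(t)\to q_y(t)$ as $\sigma\to0$, for all $x,y$ and all $|t|\ne c$. The set $\{q_y=q_y(0)\}$ is null, so (H) gives
$$
\limsup_{\sigma\to0}\ {\rm pr}\{H(\psi^\sigma)\ge\alpha\}\le{\rm pr}\{H(q_Y)\ge\alpha\},\qquad Y\sim N(0,1).
$$
For (ii) and (iii) it therefore suffices to prove the stated strict bounds for ${\rm pr}\{H(q_Y)\ge\alpha\}$ and then to fix a small $\sigma$. By symmetry, $H(q_y)$ is even in $y$.

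(ii) Use the square. Define $y_0>0$ by $\Phi(-y_0)=\alpha/(1+\alpha)$, and put $c=2y_0$. On $[-c,c]$ we have $q_y(t)/q_y(0)=\exp\{t(y-t/2)\}$. For $y\ge y_0$, therefore, $H(q_y)=\int_{-c}^0q_y$. This decreases in $y$, because the family has monotone likelihood ratio. At $y_0$ it equals
$$
\frac{\Phi(-y_0)-\Phi(-3y_0)}{\Phi(y_0)-\Phi(-3y_0)}<\frac{\Phi(-y_0)}{\Phi(y_0)}=\alpha .
$$
By (H), $H(q_y)<\alpha$ also holds for $y$ slightly below $y_0$. Thus
$$
{\rm pr}\{H(q_Y)\ge\alpha\}<1-2\Phi(-y_0)=\frac{1-\alpha}{1+\alpha}.
$$

(iii) Use the disc. Put $y_1=-\Phi^{-1}(\alpha)$ and $c=1.98y_1$, and let $\alpha\to0$. The following estimates are uniform in $y\in[y_1,y_1+1]$. The normalizing constant in (3) tends to $k(1/1.98)>0.863$. On $[0,c)$, the function
$$
\log\{q_y(t)/q_y(0)\}=t(y-t/2)+\tfrac12\log(1-t^2/c^2)
$$
is concave and vanishes at zero. At $t=c-c^{-2}$ its first term is at least $y_1^2/C$ and its second is at least $-C\log y_1$. So it is eventually positive on $(0,c-c^{-2}]$.

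The unnormalized mass of $\{q_y\le q_y(0)\}$ is then at most $\Phi(-y)+c^{-2}\phi(y)=\{1+o(1)\}\Phi(-y)$. Consequently $H(q_y)<\alpha$ whenever $\Phi(-y_1-1)\le\Phi(-|y|)\le0.86\alpha$. This event has probability $1.72\alpha-o(\alpha)$, which exceeds $1.7\alpha$ for small $\alpha$.

(iv) Use the square with $c=1$. For $0\le\gamma\le1/2$ define
$$
\rho_\sigma(\gamma)=E\int\psi^\sigma(t)^{1-\gamma}\psi^\sigma(0)^\gamma\,dt,\qquad
\rho_0(\gamma)=E\int q_Y(t)\,e^{-\gamma(tY-t^2/2)}\,dt .
$$
Let $\mu(y)$ be the mean of $q_y$, so that its variance is $\mu'(y)$. The function $\mu$ is odd and strictly increasing, and
$$
y-\mu(y)=\frac{\phi(1-y)-\phi(1+y)}{\Phi(1-y)-\Phi(-1-y)}
$$
has the sign of $y$. Integration by parts gives $E\{\mu'(Y)\}=E\{Y\mu(Y)\}$. Hence
$$
\rho_0'(0)=-E\Big[Y\mu(Y)-\tfrac12\{\mu'(Y)+\mu(Y)^2\}\Big]=-\tfrac12E[\mu(Y)\{Y-\mu(Y)\}]<0 .
$$
Since $\rho_0(0)=1$, we can fix $\gamma\in(0,1/2]$ with $\rho_0(\gamma)<1$.

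For the square, $u_2$ is independent of $(e,x')$ in (2). Thus $\psi^\sigma\le\sup q_y\le e^{2|y|+1}$ and $\int t^2\psi^\sigma\le C(1+x^2)$. By Hölder's inequality, for $R\ge1$,
$$
\int_{|t|>R}(\psi^\sigma)^{1-\gamma}\le\Big(\int t^2\psi^\sigma\Big)^{1-\gamma}\Big(\int_{|t|>R}|t|^{-2(1-\gamma)/\gamma}\,dt\Big)^{\gamma}\le C(1+x^2)R^{-\gamma}.
$$
These bounds are uniform in $\sigma$. They allow passage to the limit, first in the integral over $t$ and then in the expectation over $(x,y)$, so $\rho_\sigma(\gamma)\to\rho_0(\gamma)$. Fix $\sigma$ with $\rho=\rho_\sigma(\gamma)<1$.

Now take $p$ independent copies of this model, each with its own parameter, and use the product kernel. After rescaling the summaries, this kernel is the indicator of a cube in $\mathbb R^{2p}$. The limiting density $\psi_Z$ is a product of $p$ independent copies of $\psi^\sigma$. For any density $\psi$,
$$
H(\psi)\le\int\psi(t)^{1-\gamma}\psi(0)^\gamma\,dt,
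$$
so $E\{H(\psi_Z)\}\le\rho^p$. Markov's inequality and (8) give $\limsup Q_n\le\rho^p/\alpha$. ∎
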